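# The Efficiency Gain Achievable in Polynomial Time in A-B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an A-B test with linear covariate effects, the best allocation of subjects is more efficient than randomization by some factor $R$. We ask how much of this factor can be realized in polynomial time. The known $2/\pi$-approximation guarantees no improvement when $R\le\pi/2$. We give the exact answer for $1<R\le1.6$. With $\xi$ standard normal, it is

$$F(R)=\mathbb E\max\{1,\xi^2/T^2\},\qquad\text{where } \mathbb P(|\xi|>T)=\sqrt{2/\pi}\,(\sqrt R-1)\,T .$$

A new rounding of the standard semidefinite relaxation attains $F(R)$, and exceeding it is NP-hard for every $R>1$. For small $\delta$ we have $F(1+\delta)-1\sim\delta/\sqrt{\pi\log(1/\delta)}$. This beats the order $\delta/\log(1/\delta)$, which is the best the relaxation can guarantee for general positive semidefinite forms. We also find the exact threshold for populations that admit perfect covariate balance, when the ratio of covariates to subjects is small.

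## 1. Introduction

An experimenter who sees the covariates of $n$ subjects can assign treatments by tossing coins, or can search for an allocation that balances the covariates. The search is worthwhile to the extent that it improves on the coins. Bhat, Farias and Moallemi (2015) measure this by the *efficiency gain*: the ratio of the precisions with which the two designs estimate the treatment effect.

For a linear model with $p$ covariates, they show that a semidefinite program (SDP) finds an allocation with at least $2/\pi$ of the optimal efficiency. They also show that randomization has efficiency about $n-p$, on a scale where no allocation exceeds $n$. Read together, these results leave two difficulties.

1. **The guarantee can be weaker than randomization.** If the optimal gain is $R$, the guaranteed gain is $2R/\pi$. This is at most one whenever $R\le\pi/2$, and so for every population with $p\le0.36\,n$.

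2. **General lower bounds need not apply.** The efficiency is the quadratic form of an orthogonal projection. The instances on which it is known to be hardest to beat random signs are not of this form.

We therefore ask: *if some allocation has gain $R$, what gain can a polynomial-time algorithm guarantee?*

### 1.1. This Paper

We make three contributions.

1. **An algorithm.** For $1<R\le1.6$ we attain the gain $F(R)$ (Theorem 1). This range includes every case in which the $2/\pi$ guarantee is uninformative. The algorithm perturbs hyperplane rounding by uniform noise. The noise is correlated across subjects through the projection itself, and its width depends on each subject's leverage.

2. **Matching hardness.** For every $R>1$ and $\epsilon>0$, attaining $F(R)+\epsilon$ is NP-hard (Theorem 2). For example, when the best allocation improves on randomization by 25%, the best possible polynomial-time guarantee is about 10.5%. For $R>1.6$ our bounds do not match, but they differ by less than $0.14$.

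3. **Perfect balance.** Suppose some allocation balances all covariates exactly, and so recovers all $p$ units of efficiency lost by randomization. For $p\le\gamma n$ and every sufficiently small constant $\gamma$, we determine the least loss that can be guaranteed in polynomial time (Theorem 3). As $\gamma\to0$, the recoverable fraction of the loss is asymptotic to $2/\sqrt{\pi\log(1/\gamma)}$.

### 1.2. Related Literature

The $2/\pi$ guarantee for positive semidefinite forms is due to Nesterov (1998) and uses the rounding of Goemans and Williamson (1995). The underlying inequality goes back to Rietz (1974); see also Alon and Naor (2006). Briët et al. (2010) and Frostig and Wang (2014) improve the constant by terms that vanish as $n$ grows. Briët, Regev and Saket (2017), building on Guruswami et al. (2012), show that any constant improvement is NP-hard. We use their encoding of Smooth Label Cover as a linear subspace. The new part of our reduction is the population built from that subspace.

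The closest work concerns the advantage over random signs. Charikar and Wirth (2004) analyze a rounding of Feige and Langberg (2006), which amounts to hyperplane rounding with *independent* uniform noise of a common width. It turns an optimal gain of $1+\delta$ into $1+\Omega(\delta/\log(1/\delta))$, and is the best previous guarantee we know for our problem. Khot and O'Donnell (2009) show that this order is tight for graph Laplacians, both as an integrality gap and by a reduction from Unique Games. O'Donnell and Wu (2008) determine the whole curve for Max-Cut. Our results show that projections have a different curve. Our choice of noise is related to lower bounds for Max-Cut that round vectors built from the adjacency matrix (Carlson et al., 2021).

**Related but Distinct Problems.** Kallus (2018) and Harshaw et al. (2024) balance covariates while guarding against misspecification of the outcome model. Charikar et al. (2011) prove that finding balanced signs is hard for set systems even when perfect balance exists. These works use other objectives and do not determine a threshold for least squares efficiency.

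## 2. Model

Section 2.1 fixes notation and Section 2.2 states the problem. Section 2.3 describes the curve $F$.

### 2.1. Setup

We use the offline model of Bhat et al. (2015). Subject $i$ has covariates $Z_i\in\mathbb R^p$ and receives treatment $x_i\in\{\pm1\}$. The outcome is $\theta x_i+Z_i^\top\kappa$ plus independent noise of mean zero and unit variance. Let $Z$ be the matrix with rows $Z_i^\top$.

**Assumption 1.** *The matrix $Z$ is rational, has rank $p<n$, and has the all-ones vector as its first column.*

Let $P$ be the orthogonal projection onto $\ker Z^\top$. The least squares estimator of $\theta$ has efficiency (inverse variance) $x^\top Px$. Write
$$d=n-p=\operatorname{tr}P,\qquad q_i=P_{ii}.$$
Thus $1-q_i$ is the leverage of subject $i$. Since $P^2=P$,
$$\sum_{j\ne i}P_{ij}^2=q_i(1-q_i).\tag{1}$$

### 2.2. Optimization Problem

Independent fair coins have expected efficiency $d$. We define the gain of an allocation, and the optimal gain, by
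$$G(x)=\frac{x^\top Px}{d},\qquad G^*=\max_{x\in\{\pm1\}^n}G(x).$$
A random split into equal halves has expected efficiency $dn/(n-1)$, so that baseline leads to the same thresholds. The SDP relaxation is
$$G^{\rm sdp}=\max\{\operatorname{tr}(PY)/d:\ Y\succeq0,\ Y_{ii}=1\text{ for all }i\},$$
and $1\le G^*\le G^{\rm sdp}\le n/d$.

As is customary, we describe algorithms with exact SDP solutions and exact Gaussian samples. Finite precision costs an additive $\epsilon$, in time polynomial in the input size and $1/\epsilon$.

### 2.3. The Threshold Curve

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $a=\mathbb E|\xi|=\sqrt{2/\pi}$. For $R>1$, define $T=T(R)>0$ and $F(R)$ by
$$\frac{\mathbb P(|\xi|>T)}{T}=a(\sqrt R-1),\qquad F(R)=\mathbb E\max\{1,\xi^2/T^2\}.\tag{2}$$
The ratio on the left decreases continuously from $\infty$ to $0$. Hence $T$ is well defined and decreasing, and $F$ is continuous and increasing.

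Let $\operatorname{clip}$ denote truncation to $[-1,1]$. The following two functions of a width $\ell>0$ describe a random sign with conditional mean $\operatorname{clip}(\xi/\ell)$:
$$m(\ell)=\mathbb E\big[|\xi|(1-|\xi|/\ell)_+\big],\qquad \nu(\ell)=\mathbb E(1-\xi^2/\ell^2)_+ .$$
The first is the correlation with $\xi$ that is lost relative to $\operatorname{sign}(\xi)$. The second is the mean conditional variance.

**Lemma 1.** *The functions $m$ and $\nu$ are continuous and strictly increasing, with ranges $(0,a)$ and $(0,1)$. Moreover:*

1. *$\mathbb E[\xi\operatorname{clip}(\xi/\ell)]=a-m(\ell)=\mathbb P(|\xi|\le\ell)/\ell$.*
2. *$\nu(\ell)^2/m(\ell)$ is nonincreasing.*
3. *$m(\ell)\le a\ell^2/6$, and $\nu(\ell)\ge\nu(1)\ell$ for $\ell\le1$.*

The curve has two variational forms. The first arises from the algorithm and the second from the reduction.

**Lemma 2.** *For $R>1$,*
$$F(R)=\max_{\ell>0}\big\{(a\sqrt R-m(\ell))^2+\nu(\ell)\big\},\tag{3}$$
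$$F(R)=\max_{s\ge0}\big\{1+2a(\sqrt R-1)s-\mathbb E(s|\xi|-1)_+^2\big\}.\tag{4}$$
*The maximizers are $\ell=T(R)$ and $s=1/T(R)$. As $\delta\to0$, $F(1+\delta)-1\sim\delta/\sqrt{\pi\log(1/\delta)}$.*

Both lemmas are proved in Section A of the appendix.

## 3. The Allocation Algorithm

We state the algorithm and its guarantee in Section 3.1. Section 3.2 analyzes the rounding for arbitrary noise widths, and Section 3.3 proves the guarantee.

### 3.1. Rounding with Correlated Noise

If $q_i=0$, then row $i$ of $P$ vanishes and $x_i$ is irrelevant. We assign such subjects arbitrarily and omit them in this section.

Given a feasible $Y$ and widths $\ell_i>0$, draw independent vectors $g\sim N(0,Y)$ and $h\sim N(0,P)$. Set
$$U_i=2\Phi(h_i/\sqrt{q_i})-1,\qquad x_i=\operatorname{sign}(g_i+\ell_iU_i).\tag{5}$$
Each $U_i$ is uniform on $[-1,1]$.

The algorithm takes $Y$ to be optimal. If $G^{\rm sdp}=1$, it tosses coins. Otherwise it sets $T=T(\min\{G^{\rm sdp},1.6\})$ and applies (5) with the widths $\ell_i\in(0,T]$ determined by
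$$m(\ell_i)=\sqrt{q_i}\;m(T).\tag{6}$$

**Theorem 1.** *Let $1<R\le1.6$. If $G^{\rm sdp}\ge R$, and in particular if $G^*\ge R$, the algorithm returns an allocation with $\mathbb E\,G(x)\ge F(R)$.*

We make two remarks before the proof.

1. Since $G^*\le n/d$, every population with $p\le3n/8$ has $G^*\le1.6$.

2. Noise at subject $i$ weakens the signal from the SDP, and earns $q_i\nu(\ell_i)$ from the diagonal of $P$. Subjects with small $q_i$ should therefore receive little noise. With independent noise, the bound below would fall short of $F$ on account of subjects with $0<q_i<1$. By (1), these are exactly the subjects with off-diagonal weight in $P$. Correlating the noise collects enough of that weight to cover the shortfall.

### 3.2. The Value of Correlation

Define
$$c_0=2-\frac{8}{3\sqrt3}=0.46039\ldots,\qquad u_i=\frac{\nu(\ell_i)}{\sqrt{q_i}} .$$

**Lemma 3.** *Under (5), for all $i\ne j$,*
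$$P_{ij}\,\mathbb E\operatorname{Cov}(x_i,x_j\mid g)\ \ge\ c_0P_{ij}^2u_iu_j .$$

**Proof.** Let $z_i=\mathbb E[x_i\mid g]=\operatorname{clip}(g_i/\ell_i)$ and $\tau_i=\Phi^{-1}((1+z_i)/2)\in[-\infty,\infty]$. Almost surely, $x_i=1$ exactly when $-h_i/\sqrt{q_i}<\tau_i$.

Put $\rho=P_{ij}/\sqrt{q_iq_j}$, and let $\varphi_r$ be the standard bivariate normal density with correlation $r$. The derivative in $r$ of the corresponding distribution function is $\varphi_r$ (Plackett, 1954). Hence
$$\operatorname{Cov}(x_i,x_j\mid g)=4\int_0^\rho\varphi_r(\tau_i,\tau_j)\,dr,$$
where both sides vanish if a threshold is infinite. Since $\tau_i^2-2r\tau_i\tau_j+\tau_j^2\le(1+|r|)(\tau_i^2+\tau_j^2)$,
$$P_{ij}\operatorname{Cov}(x_i,x_j\mid g)\ge\frac{2|P_{ij}|}{\pi}\int_0^{|\rho|}\exp\Big(-\frac{\tau_i^2+\tau_j^2}{2(1-r)}\Big)\frac{dr}{\sqrt{1-r^2}}.\tag{7}$$

For $k\ge1$, let $\Psi_i(k)=\mathbb Ee^{-k\tau_i^2/2}$. The variable $e^{-k\tau_i^2/2}$ is a nonincreasing function of $|g_i|$. Šidák's (1967) inequality states that
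$$\mathbb P(|g_i|\le s,\,|g_j|\le t)\ge\mathbb P(|g_i|\le s)\,\mathbb P(|g_j|\le t).$$
Integrating over level sets gives
$$\mathbb Ee^{-k(\tau_i^2+\tau_j^2)/2}\ge\Psi_i(k)\Psi_j(k).\tag{8}$$

We next bound $\Psi_i$. The function $f(\tau)=2\ell_i\varphi(\ell_i(2\Phi(\tau)-1))$ is even and decreasing in $|\tau|$. Substituting $g_i=\ell_i(2\Phi(\tau)-1)$, and then $s=\sqrt{1+k}\,\tau$, we obtain
$$\sqrt{1+k}\;\Psi_i(k)=\int_{\mathbb R}\varphi(s)\,f\big(s/\sqrt{1+k}\big)\,ds .$$
The right side is nondecreasing in $k$.

Also, $z_i^2$ is the standard Gaussian measure of the square $[-|\tau_i|,|\tau_i|]^2$. The inscribed disc has measure $1-e^{-\tau_i^2/2}$. So $e^{-\tau_i^2/2}\ge1-z_i^2$, and $\Psi_i(1)\ge\nu(\ell_i)$. Therefore
$$\Psi_i(k)\ge\sqrt{2/(1+k)}\;\nu(\ell_i).\tag{9}$$

Take expectations in (7), and apply (8) and (9) with $k=1/(1-r)$:
$$P_{ij}\,\mathbb E\operatorname{Cov}(x_i,x_j\mid g)\ge|P_{ij}|\,\nu(\ell_i)\nu(\ell_j)\int_0^{|\rho|}\frac4\pi\cdot\frac{\sqrt{1-r}}{2-r}\cdot\frac{dr}{\sqrt{1+r}} .$$
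The integrand is decreasing on $[0,1]$, so the integral is at least $|\rho|$ times the integral over $[0,1]$. With $r=\cos t$, the latter equals
$$\frac4\pi\int_0^{\pi/2}\Big(1-\frac1{2-\cos t}\Big)dt=\frac4\pi\Big(\frac\pi2-\frac{2\pi}{3\sqrt3}\Big)=c_0 .\qquad\blacksquare$$

**Proposition 1.** *Let $\bar g_i=(a-m(\ell_i))g_i$. Under (5),*
$$\mathbb E\,x^\top Px\ \ge\ \mathbb E\|P\bar g\|^2+\sum_iq_i\nu(\ell_i)+c_0\sum_{i\ne j}P_{ij}^2u_iu_j .\tag{10}$$

**Proof.** With $z=\mathbb E[x\mid g]$,
$$\mathbb E\,x^\top Px=\mathbb E\|Pz\|^2+\sum_{i,j}P_{ij}\,\mathbb E\operatorname{Cov}(x_i,x_j\mid g).$$
The diagonal terms equal $q_i\nu(\ell_i)$, and Lemma 3 bounds the others. For the first term we use Rietz's argument. Since $\mathbb E[g_j\mid g_i]=Y_{ij}g_i$, Lemma 1(1) gives
$$\mathbb E[(z_i-\bar g_i)g_j]=Y_{ij}\,\mathbb E[(z_i-\bar g_i)g_i]=0$$
for all $i,j$. Hence $\mathbb E\|Pz\|^2=\mathbb E\|P\bar g\|^2+\mathbb E\|P(z-\bar g)\|^2\ge\mathbb E\|P\bar g\|^2$. $\blacksquare$

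### 3.3. Proof of Theorem 1

**Proposition 2.** *Suppose that $R\ge1$, $\operatorname{tr}(PY)\ge Rd$ and $4c_0\nu(T)\ge1$. With the widths (6),*
$$\mathbb E\,G(x)\ge(a\sqrt R-m(T))^2+\nu(T).$$

**Proof.** We have $\mathbb E\|Pg\|^2=\operatorname{tr}(PY)$, and $P$ is a contraction. The triangle inequality and (6) give
$$\big(\mathbb E\|P\bar g\|^2\big)^{1/2}\ge a\sqrt{Rd}-\Big(\sum_im(\ell_i)^2\Big)^{1/2}=\sqrt d\,\big(a\sqrt R-m(T)\big)>0 .$$
It remains to show that the last two terms of (10) sum to at least $d\nu$, where $\nu=\nu(T)$.

Put $w_i=q_i^{1/4}\in(0,1]$. Lemma 1(2) and (6) give $\nu(\ell_i)\ge\nu w_i$, so $u_i\ge\nu/w_i$. Since $(1/w_i-1)(1/w_j-1)\ge0$,
$$u_iu_j\ge\nu^2\Big(\frac1{w_i}+\frac1{w_j}-1\Big).$$
By (1), the two terms therefore sum to at least
$$\sum_iq_i\Big[\nu w_i+c_0\nu^2(1-w_i^4)\Big(\frac2{w_i}-1\Big)\Big].$$
For $0<w\le1$,
$$(1-w^4)\Big(\frac2w-1\Big)=(1-w)\cdot(2+w-w^2)\cdot\Big(w+\frac1w\Big)\ge4(1-w).$$
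Each bracket is thus at least $\nu\,[w_i+4c_0\nu(1-w_i)]\ge\nu$. Finally, $\sum_iq_i=d$. $\blacksquare$

**Proof of Theorem 1.** Let $R'=\min\{G^{\rm sdp},1.6\}\ge R$. From $\Phi(1.16)=0.87697\ldots$ we get
$$\mathbb P(|\xi|>1.16)/1.16>0.2120>0.2114>a(\sqrt{1.6}-1).$$
So $T=T(R')\ge1.16$. Integration by parts gives
$$\nu(\ell)=(1-\ell^{-2})\,\mathbb P(|\xi|\le\ell)+2\varphi(\ell)/\ell,$$
and hence $\nu(T)\ge\nu(1.16)>0.5445>0.5431>1/(4c_0)$. Proposition 2 and Lemma 2 now yield $\mathbb E\,G(x)\ge F(R')\ge F(R)$. $\blacksquare$

## 4. Hardness

This section shows that Theorem 1 cannot be improved. Section 4.1 recalls the source of hardness, Section 4.2 builds the hard populations, and Section 4.3 compares the bounds numerically.

**Theorem 2.** *For every $R>1$ and $\epsilon>0$, it is NP-hard to distinguish matrices $Z$ satisfying Assumption 1 with $G^*\ge R$ from those with $G^*\le F(R)+\epsilon$.*

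Gains lie in $[0,n]$ and are computable, so repetition converts a guarantee in expectation into one that holds with high probability. Thus, unless NP = RP, no randomized polynomial-time algorithm has expected gain $F(R)+\epsilon$ on all instances with $G^*\ge R$.

### 4.1. A Hard Subspace

Write $b\in(\mathbb R^L)^N$ in blocks $b_1,\dots,b_N$. Call a block *$\eta$-heavy* if $\|b_v\|_2\le1/\eta$ and $\|b_v\|_\infty>\eta$.

**Lemma 4.** *For every $\eta\in(0,1)$ there is an $L$ such that, given a rational subspace $W\subseteq(\mathbb R^L)^N$, it is NP-hard to distinguish the following cases.*

- *YES: some $b\in W$ has every block equal to a standard basis vector.*
- *NO: every $b\in W$ has at most $\eta N$ blocks that are $\eta$-heavy.*

This is implicit in Section 3 of Briët, Regev and Saket (2017). Section B of the appendix gives their argument in the form we need.

### 4.2. The Hard Populations

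Fix rationals $M,r>0$ and an integer $k\ge2$ such that $Mk$ is an integer. Divide the population into $C=N2^L$ cells, indexed by $c=(v,\omega)\in[N]\times\{\pm1\}^L$. Each cell has $k$ *pooled* subjects and $Mk$ *pinned* subjects, so $n=(1+M)kC$.

For $b\in W$, put $f_b(c)=\langle b_v,\omega\rangle$. Let $V$ be the subspace of all $y\in\mathbb R^n$ for which there is a $b\in W$ such that, in every cell $c$:

- the pooled coordinates of $y$ have average $f_b(c)$;
- every pinned coordinate of $y$ equals $rf_b(c)$.

Since $\sum_cf_b(c)=0$, the all-ones vector lies in $V^\perp$. Extend it to a rational basis of $V^\perp$, and take this basis as the columns of $Z$. This takes polynomial time, Assumption 1 holds, and $P$ is the projection onto $V$. As $\dim W\le NL\le C$,
$$(k-1)C\le d\le kC.\tag{11}$$

Define
$$H(t)=1-(|t|-1)_+^2+M(2r|t|-r^2t^2),\qquad H^*=\sup_{s\ge0}\mathbb EH(s\xi)\ge1 .$$

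**Proposition 3.** *Given $M$, $r$ and $\epsilon>0$, the following hold for all sufficiently small $\eta$ and all $k$ as above.*

1. *In the YES case, $\max_xx^\top Px\ge kC\,(1+Mr)^2/(1+Mr^2)$.*
2. *In the NO case, $\max_xx^\top Px\le kC\,(H^*+\epsilon)$.*

**Proof.** In the YES case, some $f_b$ takes only the values $\pm1$. Let $x$ equal $f_b(c)$ throughout cell $c$. Let $y\in V$ equal $f_b(c)$ on the pooled subjects and $rf_b(c)$ on the pinned subjects. Then $x^\top Px\ge\langle x,y\rangle^2/\|y\|^2$, which is the stated bound.

For the NO case, note that every allocation satisfies
$$x^\top Px=\max_{y\in V}\{2\langle x,y\rangle-\|y\|^2\}\le\sup_{y\in V}\sum_i(2|y_i|-y_i^2).$$
The function $1-(|t|-1)_+^2$ is concave and majorizes $2|t|-t^2$. Jensen's inequality on the pooled subjects of each cell gives
$$x^\top Px\le kC\,\sup_{b\in W}\frac1N\sum_{v=1}^N\mathbb E_\omega H(\langle b_v,\omega\rangle),\tag{12}$$
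where $\omega$ is uniform on $\{\pm1\}^L$.

Let $K=M+2$. Since $(|t|-1)_+^2\ge t^2/2-1$, we have $H(t)\le K-t^2/2$. So each term of the sum in (12) is at most $K$, and is negative if $\|b_v\|_2^2>2K$.

We claim that for small $\eta$, uniformly in $L$, each term with $\|b_v\|_2^2\le2K$ and $\|b_v\|_\infty\le\eta$ is at most $H^*+\epsilon/2$. Otherwise there is a sequence of counterexamples whose sup norms tend to $0$ and whose Euclidean norms tend to some $s$. By the Lindeberg central limit theorem, the associated sums converge in law to $s\xi$; for $s=0$ this is immediate. As $H$ is continuous and bounded above, the limit superior of their expectations is at most $\mathbb EH(s\xi)\le H^*$. This is a contradiction.

Require also that $\eta^{-2}\ge2K$ and $K\eta\le\epsilon/2$. Every block not covered by the last two paragraphs is then $\eta$-heavy. These blocks contribute at most $K\eta\le\epsilon/2$ to the average in (12). $\blacksquare$

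**Proof of Theorem 2.** Choose a rational $\lambda>\sqrt R-1$ with $F((1+\lambda)^2)\le F(R)+\epsilon/3$. Choose a rational $r>0$ with $(1+\lambda)^2/(1+\lambda r)\ge R$, and set $M=\lambda/r$.

In the YES case, Proposition 3 and (11) give $G^*\ge R$.

For the NO case, drop the term $-Mr^2t^2$ from $H$. By (4), $H^*\le F((1+\lambda)^2)$. Proposition 3 with error $\epsilon/3$, together with (11), gives
$$G^*\le\frac k{k-1}\Big(F(R)+\frac{2\epsilon}3\Big).$$
For a large constant $k$, this is at most $F(R)+\epsilon$. $\blacksquare$

### 4.3. Comparison of the Bounds

When $G^{\rm sdp}\ge R>1.6$, the algorithm uses $T_0=T(1.6)$. Proposition 2 then guarantees the gain
$$F_1(R)=(a\sqrt R-m(T_0))^2+\nu(T_0).$$
By (3), $F-F_1$ is convex in $\sqrt R$ and vanishes at $R=1.6$, while $F(R)-2R/\pi$ is nonincreasing. At $R=5.76$ we have $F=3.8052\ldots$, and both $F_1$ and $2R/\pi$ exceed $3.666$. So the better of our rounding and hyperplane rounding is within $0.14$ of $F(R)$ for every $R$.

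For comparison, independent noise of a common width gives $\max_\ell\{(a-m(\ell))^2R+\nu(\ell)\}$ by the argument of Proposition 1. The table lists the guarantees to three decimals.

| Optimal gain $R$ | 1.1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Hyperplane rounding | 0.700 | 0.796 | 0.955 | 1.273 | 1.910 |
| Independent noise | 1.022 | 1.074 | 1.183 | 1.442 | 2.021 |
| Our algorithm | 1.037 | 1.105 | 1.233 | 1.506 | 2.067 |
| NP-hard to exceed | 1.037 | 1.105 | 1.233 | 1.511 | 2.102 |

## 5. Populations That Admit Perfect Balance

Call $n-x^\top Px$ the *loss* of an allocation. Randomization has expected loss $p$. Call $Z$ *balanceable* if $Z^\top x=0$ for some allocation $x$, that is, if the optimal loss is zero. The tools above also give the exact threshold for such populations. Define
$$A(s)=\mathbb E(1-s|\xi|)_+^2,\qquad B(s)=\mathbb E(s|\xi|-1)_+^2,\qquad\Lambda(\gamma)=\min_{s\ge0}\{\gamma A(s)+B(s)\}.$$

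**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that the following hold for instances with $p\le\gamma n$.*

1. *If $\gamma\le\gamma_0$, a randomized polynomial-time algorithm has expected loss at most $\Lambda(\gamma)n$ on every balanceable instance.*
2. *For every $\gamma\in(0,1)$ and $\epsilon>0$, it is NP-hard to distinguish balanceable instances from those in which every allocation has loss at least $(\Lambda(\gamma)-\epsilon)n$.*
3. *As $\gamma\to0$,*
$$\Lambda(\gamma)=\gamma\Big(1-\frac{2+o(1)}{\sqrt{\pi\log(1/\gamma)}}\Big).$$

In particular, for every $\epsilon>0$ it is NP-hard to guarantee loss $(1-\epsilon)p$, even when loss zero is possible. The proof is in Section C of the appendix. It uses the rounding (5) with different widths, and the populations of Section 4.2 with $r=1$.

## 6. Conclusion

We have determined the efficiency gain that polynomial-time optimization can guarantee whenever the optimal gain is at most $1.6$. In this range the standard relaxation is as good as any efficient method, provided that the rounding uses the projection structure. Two questions remain.

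1. **Large gains.** The constant $1.6$ comes from the constant in Lemma 3, which we have not optimized. We do not know the exact threshold beyond it, and we do not claim that it equals $F$ for all $R$.

2. **Many covariates.** The algorithm of Theorem 3 requires small $\gamma$. At $\gamma=1$ the formula gives $\Lambda(1)=1-2/\pi$, which hyperplane rounding attains. Is $\Lambda(\gamma)$ the threshold in between?

## A. Properties of the Threshold Curve

**Proof of Lemma 1.** Differentiating the definitions gives
$$m'(\ell)=\ell^{-2}\,\mathbb E[\xi^2\mathbf 1_{|\xi|\le\ell}]>0,\qquad\nu'(\ell)=2m'(\ell)/\ell .\tag{13}$$
The ranges follow from dominated convergence. In part 1, the first equality holds by definition and the second is Gaussian integration by parts. Part 3 follows from
$$m(\ell)=a\ell^2\int_0^1t(1-t)e^{-\ell^2t^2/2}dt,\qquad\nu(\ell)=a\ell\int_0^1(1-t^2)e^{-\ell^2t^2/2}dt .$$

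By (13), the derivative of $\log(\nu^2/m)$ is $m'\,(4/(\ell\nu)-1/m)$. So part 2 requires that
$$\nu(\ell)-\frac{4m(\ell)}\ell=a\ell\int_0^1(1-t)(1-3t)e^{-\ell^2t^2/2}dt$$
be nonnegative. The polynomial has integral zero and changes sign once, from positive to negative. The weight is decreasing, so the integral is nonnegative. $\blacksquare$

**Proof of Lemma 2.** By (13) and Lemma 1(1), the expression in (3) has derivative
$$2m'(\ell)\Big[\frac1\ell-\big(a\sqrt R-m(\ell)\big)\Big]=2m'(\ell)\Big[\frac{\mathbb P(|\xi|>\ell)}\ell-a(\sqrt R-1)\Big].$$
The maximum is therefore at $\ell=T$, where $a\sqrt R-m(T)=1/T$. Its value is $T^{-2}+\nu(T)=\mathbb E\max\{1,\xi^2/T^2\}$.

The expression in (4) is concave in $s$. Gaussian integration by parts gives $\mathbb E[|\xi|(s|\xi|-1)_+]=s\,\mathbb P(s|\xi|>1)$, so its derivative vanishes at $s=1/T$. Its value there is
$$1+2\,\mathbb E[s|\xi|(s|\xi|-1)_+]-\mathbb E(s|\xi|-1)_+^2=1+\mathbb E(s^2\xi^2-1)_+=F(R).$$

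Finally, let $R=1+\delta$ with $\delta\to0$. Since $\mathbb P(|\xi|>t)\sim2\varphi(t)/t$, equation (2) gives $T\sim\sqrt{2\log(1/\delta)}$. Then
$$F(R)-1=\frac1{T^2}\int_T^\infty2t\,\mathbb P(|\xi|>t)\,dt\sim\frac{2\,\mathbb P(|\xi|>T)}{T^2}\sim\frac{a\delta}T\sim\frac{\delta}{\sqrt{\pi\log(1/\delta)}}.\qquad\blacksquare$$

## B. Derivation of the Hard Subspace

A Smooth Label Cover instance is a regular graph $([N],E)$ with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling satisfies an edge if the labels of its endpoints have the same image. We use the following result.

**Theorem 4** (Guruswami et al., 2012; Theorem 2.1 of Briët, Regev and Saket, 2017). *For all $\alpha,\beta>0$ there are integers $t=t(\alpha)$, $L=L(\alpha,\beta)$ and $L'=L'(\alpha,\beta)$ such that it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than an $\alpha$ fraction of the edges. The instances have three further properties.*

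1. *For each $v$ and $i\ne j$, at most a $\beta$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every fiber $\pi_{ev}^{-1}(j)$ has at most $t$ elements.*
3. *Any $\delta N$ vertices span at least $\delta^2|E|/2$ edges.*

**Proof of Lemma 4.** Set $\alpha=\eta^{10}/64$, $t=t(\alpha)$, $J=16t^2/\eta^4$ and $\beta=\eta^2/(4J^2)$. Define $W$ by the equations
$$\sum_{i\in\pi_{eu}^{-1}(j)}b_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}b_{v,i},\qquad e=(u,v)\in E,\ j\in[L'].\tag{14}$$
A labeling that satisfies every edge gives a point of $W$ whose blocks are standard basis vectors.

Now suppose that some $b\in W$ has more than $\eta N$ heavy blocks. For each heavy vertex $v$, let
$$S_v=\{i:|b_{v,i}|\ge\eta/2\},\qquad S'_v=\{i:|b_{v,i}|\ge\eta/(4t)\}.$$
Then $1\le|S_v|\le4/\eta^4$ and $|S'_v|\le J$.

Call an edge *good* if each endpoint $v$ is heavy and has $\pi_{ev}$ injective on $S'_v$. By property 3, at least $\eta^2|E|/2$ edges have heavy endpoints. By property 1, injectivity fails on at most $\beta J^2|E|=\eta^2|E|/4$ of them. So at least $\eta^2|E|/4$ edges are good.

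Let $e=(u,v)$ be good. Choose $i$ with $|b_{u,i}|>\eta$, and put $j=\pi_{eu}(i)$. The other elements of this fiber lie outside $S'_u$, so the left side of (14) has modulus at least $3\eta/4$. On the right side, indices outside $S'_v$ contribute at most $\eta/4$, and at most one index lies in $S'_v$. Such an index must therefore exist and belong to $S_v$.

Label each heavy vertex $v$ independently and uniformly from $S_v$, and label the others arbitrarily. Each good edge is satisfied with probability at least $\eta^8/16$. Some labeling thus satisfies an $\alpha$ fraction of all edges, which is impossible in the second case of Theorem 4. $\blacksquare$

## C. The Threshold under Perfect Balance

**Proof of Theorem 3.** We begin with part 3. Let $s_\gamma$ be a minimizer in the definition of $\Lambda(\gamma)$. It is positive, because the objective has derivative $-2a\gamma$ at zero. The function $B$ is strictly increasing and $B(s_\gamma)\le\Lambda(\gamma)\le\gamma$, so $s_\gamma\to0$ as $\gamma\to0$.

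As $s\to0$,
$$A(s)=1-2as+O(s^2),\qquad\log B(s)\sim-\frac1{2s^2}.$$
Put $s_0=(2\log(1/\gamma))^{-1/2}$. The bound $B(s_\gamma)\le\gamma$ gives $s_\gamma\le(1+o(1))s_0$. Hence
$$\Lambda(\gamma)\ge\gamma A(s_\gamma)\ge\gamma\big(1-(2a+o(1))s_0\big).$$
For fixed $\epsilon\in(0,1)$, the choice $s=(1-\epsilon)s_0$ has $B(s)=o(\gamma s_0)$. Letting $\epsilon\to0$ gives the matching upper bound. Since $2as_0=2/\sqrt{\pi\log(1/\gamma)}$, part 3 follows.

*Part 1.* Set $T=1/s_\gamma$, which is as large as we wish once $\gamma_0$ is small. Write $\nu=\nu(T)$ and $m=m(T)$. Then $A(1/T)=\nu-2m/T$, and $\nu\to1$ as $T\to\infty$.

On a balanceable instance, every $q_i$ is positive and an optimal $Y$ has $\operatorname{tr}(PY)=n$. Thus $Pg=g$ almost surely. Apply (5) with
$$\ell_i=\begin{cases}T,&T\sqrt{q_i}\ge4,\\ T\sqrt{q_i}/4,&T\sqrt{q_i}<4.\end{cases}$$
In the first case, $u_i=\nu/\sqrt{q_i}\ge\nu$. In the second, Lemma 1(3) gives $u_i\ge\nu(1)T/4$, which exceeds $\nu$ for large $T$.

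Because $Pg=g$, we have $\|P\bar g\|^2\ge2\langle\bar g,g\rangle/T-\|g\|^2/T^2$. Insert this in (10), and use $u_j\ge\nu$ and (1):
$$\mathbb E\,x^\top Px\ge n\Big(\frac{2a}T-\frac1{T^2}\Big)+\sum_iq_iK_i,\qquad K_i=\nu(\ell_i)-\frac{2m(\ell_i)}{Tq_i}+c_0\nu(1-q_i)u_i .$$

We claim that $K_i\ge A(1/T)$ once $T$ exceeds an absolute constant. In the first case,
$$K_i-A(1/T)=\frac{1-q_i}{Tq_i}\big(c_0\nu^2T\sqrt{q_i}-2m\big)\ge\frac{1-q_i}{Tq_i}\big(4c_0\nu^2-2a\big).$$
This is nonnegative for large $T$, since $4c_0>1.8>2a$. In the second case, Lemma 1(3) gives
$$K_i\ge T\Big[\frac{c_0\,\nu\,\nu(1)}4\Big(1-\frac{16}{T^2}\Big)-\frac a{48}\Big].$$
As $\nu(1)=2\varphi(1)>0.48$, the bracket has a limit above $0.03$. So $K_i\ge1\ge A(1/T)$ for large $T$.

Since $1-2a/T+T^{-2}=A(1/T)+B(1/T)$, the expected loss is at most
$$n\big(A(1/T)+B(1/T)\big)-dA(1/T)=pA(s_\gamma)+nB(s_\gamma)\le\Lambda(\gamma)n .$$

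*Part 2.* Use the populations of Section 4.2 with $r=1$. Choose a rational $M>0$ such that $\gamma'=M/(1+M)$ lies in $(\gamma-\epsilon/2,\gamma)$. By (11), $p/n\le(M+1/k)/(1+M)$, which is at most $\gamma$ for large $k$.

In the YES case, Proposition 3 gives an allocation with $x^\top Px=n$, so the instance is balanceable. For the NO case, note that
$$1+M-\mathbb EH(s\xi)=B(s)+M\big(A(s)+B(s)\big)=(1+M)\big(\gamma'A(s)+B(s)\big).$$
Hence $H^*=(1+M)(1-\Lambda(\gamma'))$. By Proposition 3 with error $\epsilon/2$, every allocation has loss at least $(\Lambda(\gamma')-\epsilon/2)n$. Finally, $\Lambda$ is 1-Lipschitz because $0\le A\le1$, so this is at least $(\Lambda(\gamma)-\epsilon)n$. $\blacksquare$
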